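# One Extra Observation Makes Bayesian Learning Efficient in Homogeneous Reciprocal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational agents who learn from their neighbors can lose almost all of society's information, because the actions they observe share sources they cannot see. With Gaussian signals and actions that reveal beliefs, Dasaratha and He show that in symmetric generations networks a generation of $K$ agents eventually adds at most two signals' worth of information. We show, in the same model, that one more observation per agent can remove this loss. Suppose the network among positions is connected, reciprocal and homogeneous (vertex-transitive, for example), and each agent also sees the action taken in her own position two generations earlier. Then every agent aggregates all but a bounded number of the signals received so far, so aggregative efficiency is exactly one for every $K$. We also determine the limiting decision rule. Further observations can do harm. If agents see the whole previous generation and, in a homogeneous pattern, two or more members of the generation before it, a positive fraction of the signals is lost.

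## 1 Introduction

The choices of a person's neighbors usually reflect much of the same history. If she cannot see that history, she cannot give full weight to what each neighbor has newly learned without counting the shared part many times. Dasaratha and He (2026), henceforth DH, call this *information confounding*. They measure its cost in a model with Gaussian signals, where each agent's accuracy is equivalent to some number of independent signals.

The cost is large. When agents arrive in generations of size $K$ and observe the previous generation symmetrically, accuracy eventually grows by at most two signals per generation. When they observe everyone in the last $L$ generations, it grows by at most four, for any $K$ and $L$. DH therefore ask whether a society organized in cohorts can learn efficiently. They offer two remedies. Mentors can disclose their private signals, which requires a new channel of communication. Alternatively, workers can be split into silos, which helps executives at the workers' expense.

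This paper shows that efficiency requires neither shared signals nor privileged agents. We consider connected networks that are *reciprocal*, meaning that links between positions run both ways, and *homogeneous*, meaning that positions are alike. Each agent observes her neighbors in the previous generation and one other person: her *parent*, who held her position two generations earlier.

Our main result, Theorem 1, is that every agent in generation $t$ then aggregates $Kt-O(1)$ signals. The shortfall is bounded by an explicit polynomial in $K$. The result covers cycles, tori, hypercubes, Cayley expanders and complete graphs. In particular, adding the parent to DH's maximal generations network raises the long-run rate from $2-1/K$ signals per generation to exactly $K$. Confounding has not been removed. An agent's neighbors in that network have $K$ immediate common sources, and she sees only one of them.

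The parent matters because all of the agent's neighbors observed him. The gap between their log-actions and his is therefore news, and a rational agent extrapolates it by some factor $b$. Later agents extrapolate again, so the total weight on a generation's signals builds up as $1+b+b^2+\cdots$. Those signals deserve total weight $K$, so efficiency requires exactly $b=1-1/K$. No agent cares about this target. We show that their privately optimal choices nevertheless converge to it.

Theorem 2 describes the rest of long-run behavior. The weights on neighbors converge to the unique conductances under which every link has effective resistance one.

Theorem 3 shows that efficiency does not come simply from having more observations. In the maximal network, one observation from two generations back gives efficiency one. Observing $m\ge 2$ members of that generation, in a homogeneous pattern, gives efficiency below one and at most $(2m-1)/m^2+1/K$.

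### 1.1 Related Social-Learning Literature

Acemoglu, Dahleh, Lobel and Ozdaglar (2011) study when rational agents in a network eventually learn. Golub and Sadler (2016) stress how little is known about rates. Huang, Strack and Tamuz (2024) bound the rate when actions are coarse. We use the model and efficiency measure of DH, in which the network is the only obstruction.

Several earlier results obtain efficient aggregation when old information can be subtracted exactly. Eyster and Rabin (2014) show that rational agents anti-imitate an observed common source, and the negative weight on the parent is an instance of this. Li and Tan (2020) study locally Bayesian agents on trees of cliques. Closest in spirit, Frongillo, Schoenebeck and Tamuz (2011) obtain perfect learning of a changing state on the complete graph when agents remember one privately computed estimate. That estimate is the common component of everyone's action. Our agents see only actions and generally cannot recover any neighbor's signal.

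Other positive results use perfect recall with one round of signals (Mossel, Olsman and Tamuz, 2016), or diverse signal precisions in large networks (Dasaratha, Golub and Hak, 2023). Bateni et al. (2026) design special networks for a related least-squares aggregation problem. Noguchi et al. (2026) show that an added link can hurt a later agent in finite binary-action models.

The limiting rule in Theorem 2 is a form of over-relaxation. Such rules are familiar from Gaussian sampling (Adler, 1981) and second-order diffusion (Muthukrishnan, Ghosh and Schultz, 1998), where a designer chooses the coefficient. Here it results from Bayesian inference. The uniqueness argument in Theorem 2 is the standard one from covariance selection (Dempster, 1972).

## 2 Model

The state $\omega\in\{0,1\}$ is uniformly distributed. Agents act once each, in order. Agent $i$ sees a private signal $s_i$ and the actions of a set $N(i)$ of earlier agents. Given $\omega$, signals are i.i.d. $\mathcal N(2\omega-1,\sigma^2)$. The network is common knowledge, and each action $a_i$ is the agent's posterior probability that $\omega=1$.

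Write $\lambda_i=2s_i/\sigma^2$ for the log-signal and $\ell_i=\ln(a_i/(1-a_i))$ for the log-action. Following DH, agent $i$ *aggregates $r_i$ signals* if $\ell_i\sim\mathcal N(\pm 2r_i/\sigma^2,\,4r_i/\sigma^2)$ in the two states. *Aggregative efficiency* is $\lim_i r_i/i$.

Let $H$ be a connected, $d$-regular bipartite graph with $d\ge2$ and $K$ *sites* on each side. Let $\Delta$ be its diameter. Odd generations occupy one side and even generations the other. Agent $(t,k)$ is the member of generation $t$ at site $k$.

**Definition 1.** In the *reciprocal generations network* on $H$, agent $(t,k)$ observes $(t-1,j)$ for each site $j$ adjacent to $k$, and her parent $(t-2,k)$, whenever these agents exist.

Thus each newcomer sees the person she replaces and the current occupants of the adjacent sites. We write $j\sim k$ for adjacency.

**Definition 2.** The network is *homogeneous* if at least one of the following holds:

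1. The automorphisms of $H$ that preserve its sides act transitively on each side.
2. Any two distinct sites on the same side have the same number $c$ of common neighbors.

It is *balanced* if, for every $t$, all members of generation $t$ aggregate the same number of signals, denoted $R_t$.

The second condition is DH's notion of symmetry. In a balanced network, write $g_t=R_t-R_{t-1}$ for the gain of generation $t$. Then $R_1=1$ and $g_2=d$.

## 3 Basic Results about Rational Actions

### 3.1 Actions as Projections

Identify a linear combination $\sum_j w(j)\lambda_j$ with its vector of weights $w$. Let $e_i$ be the unit vector for $i$'s signal. Let $\mathbf 1_t$ have ones on the first $t$ generations and zeros elsewhere. We write $\mathbf 1$ when any sufficiently large $t$ will do. Our first result restates Propositions 1 and 2 of DH geometrically. Proofs appear in the Appendix.

**Proposition 1.** *In any network, $\ell_i=\langle w_i,\lambda\rangle$, where $w_i-e_i$ is the orthogonal projection of $\mathbf 1$ onto the span of $\{w_j:j\in N(i)\}$. The vectors $w_i$ are linearly independent, and $r_i=|w_i|^2=\langle w_i,\mathbf 1\rangle$. For $j\in N(i)\cup\{i\}$,*
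$$\langle w_j,\mathbf 1-w_i\rangle=0\qquad\text{and}\qquad |w_i-w_j|^2=r_i-r_j. \tag{1}$$

In particular, an agent $i$ in generation $t$ falls short of full aggregation by $Kt-r_i=|\mathbf 1_t-w_i|^2$ signals.

**Proposition 2.** *Every homogeneous reciprocal generations network is balanced.*

### 3.2 Rational Extrapolation

**Proposition 3.** *Consider a balanced reciprocal generations network and $t\ge3$. Let $p_k$ be the point closest to $w_{t-2,k}$ in the affine hull of $\{w_{t-1,j}:j\sim k\}$. There is a number $b_t>0$, the same for all $k$, such that*
$$w_{t,k}=p_k+b_t(p_k-w_{t-2,k})+e_{t,k}, \tag{2}$$
$$g_t=1+b_tg_{t-1},\qquad |p_k-w_{t-2,k}|^2=h_t:=\frac{g_{t-1}}{1+b_t}. \tag{3}$$

So the rational log-action has the form
$$\ell_{t,k}=\lambda_{t,k}+\sum_{j\sim k}\beta^t_{kj}\,\ell_{t-1,j}-b_t\,\ell_{t-2,k},\qquad \sum_{j\sim k}\beta^t_{kj}=1+b_t .$$

**Example 1.** Let $H$ be complete bipartite, so agents observe the whole previous generation and their parents. Let $\bar w_t$ be the average vector in generation $t$, and let $V_t=|w_{t,k}-\bar w_t|^2$. By symmetry $p_k=\bar w_{t-1}$, and Proposition 3 gives
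$$b_t=\frac{V_{t-1}}{g_{t-1}-V_{t-1}},\qquad V_t=b_t^2V_{t-2}+1-\frac1K,\qquad V_1=V_2=1-\frac1K .$$
As $K\to\infty$, the gains of generations $3,4,5,6$ tend to $2,\ 3,\ 7,\ 18.5$. Without the parents, DH show that no generation after the second gains more than three signals.

## 4 Reciprocal Generations Networks

### 4.1 Aggregative Efficiency

**Theorem 1.** *In every balanced reciprocal generations network, $Kt-R_t$ is bounded, so aggregative efficiency is one. If the network is homogeneous, then for every $t$,*
$$R_t\ \ge\ Kt-140\,\Delta K^3\ln d .$$

The network thus costs only a fixed delay. In the homogeneous case, each agent is at least as accurate as someone who sees every private signal that is at least $140\Delta K^2\ln d$ generations old.

To compare with DH, take their time-invariant observation sets $\Psi_k\subseteq\{1,\dots,K\}$, with $K\ge2$. Call these sets reciprocal if $j\in\Psi_k$ exactly when $k\in\Psi_j$. They define a bipartite graph $H$ on two copies of the positions.

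**Corollary 1.** *Suppose that one of the following holds:*

*(a) Each $\Psi_k$ consists of $k$ and its neighbors in a connected, undirected, vertex-transitive graph.*

*(b) The sets $\Psi_k$ are reciprocal, each has size $d$, and each pair has $c\ge1$ common elements.*

*If each agent also observes her own position two generations back, aggregative efficiency is one.*

In both cases $H$ is connected, regular of degree at least two, and homogeneous, so Theorem 1 applies. In case (b), Theorem 1 of DH shows that efficiency without the extra observation is $\bigl(1+\frac{d^2-d}{d^2-d+c}\bigr)\frac1K<\frac2K$.

The proof of Theorem 1 studies the $2K$ *incumbents*, the members of the two latest generations. Consider an outsider who forms the best affine combination of their log-actions. A newcomer's signal is used correctly when the outsider gives her action weight one. Her own optimality guarantees this weight if her neighbors' actions predict her action as well as those of all other incumbents do.

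We measure the failure of this condition in generation $t$ by a number $\delta_t\ge0$, which controls the information lost in that generation. We then find a potential that rises by at least $\delta_t$. It is built from the volume of the simplex spanned by the incumbents' vectors, relative to the length of its edges along $H$. Hadamard's inequality bounds the potential from above, so the losses have a finite sum.

### 4.2 Long-Run Behavior

For sites $x,y$, let $\chi_{xy}\in\mathbb R^{2K}$ be the difference of their indicator vectors. Real weights $\beta_{xy}=\beta_{yx}$ on the edges of $H$ have Laplacian $\Lambda=\sum_{\text{edges}}\beta_{xy}\chi_{xy}\chi_{xy}^{\top}$. Call the weights *admissible* if $\Lambda$ is positive definite on vectors that sum to zero. The *effective resistance* of an edge is $\chi_{xy}^{\top}\Lambda^{+}\chi_{xy}$, where $\Lambda^+$ is the pseudoinverse.

**Theorem 2.** *In every balanced reciprocal generations network:*

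*(a) $b_t\to1-1/K$ and $g_t\to K$.*

*(b) $\liminf_t\,(Kt-R_t)\ge K(K-1)^2/(2K-1)$.*

*(c) There are unique admissible weights $\beta$ giving every edge effective resistance one, and $\beta^t_{kj}\to\beta_{kj}$. Given the state, the covariance matrix of the incumbents' log-actions, each measured from their average, converges to $(4K/\sigma^2)\Lambda^+$.*

The limiting weight on the parent depends only on the generation size. The graph determines how weight is divided among neighbors, and the fluctuations in disagreement converge to a Gaussian free field on it. In Example 1 the limiting rule is
$$\ell_{t,k}=\lambda_{t,k}+\frac{2K-1}{K^2}\sum_j\ell_{t-1,j}-\frac{K-1}{K}\,\ell_{t-2,k}.$$
Part (b) shows that the delay is eventually at least of order $K$ generations, even when $H$ is complete.

### 4.3 Observing More Can Slow Learning

**Theorem 3.** *Let $2\le m\le K$. Suppose agent $(t,k)$ observes all of generation $t-1$ and a set $S_k$ of $m$ positions in generation $t-2$. Suppose some transitive group of permutations $\phi$ of the positions satisfies $S_{\phi(k)}=\phi(S_k)$. Then*
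$$\limsup_{t\to\infty}\frac{R_t}{t}\ \le\ \frac{2m-1}{m^2}\,K+\frac{2(m-1)^2}{m(2m-1)}\ <\ K .$$

Start from the maximal generations network and let agents see $m$ members of the generation before it. The long-run number of signals aggregated per generation is as follows.

| $m$ | Signals per generation | Source |
|---|---|---|
| $0$ | $2-1/K$ | DH |
| $1$ (the parent) | $K$ | Theorem 1 |
| $2$ | at most $3K/4+1/3$ | Theorem 3 |
| $K$ | fewer than $3$ | Theorem 3 |

### 4.4 The Role of Homogeneity

Reciprocity alone does not guarantee efficiency.

**Proposition 4.** *Apply the observation rule of Definition 1 to a complete bipartite graph with sides of sizes $K_0\ge2$ and $K_1\ge K_0+2$. Then $r_i/i$ does not converge to one.*

## 5 Conclusion

In homogeneous reciprocal networks with Gaussian signals, confounding need not reduce the rate of learning at all. Each agent needs only one observation of a source that all her neighbors saw, namely the person she replaces. Self-interested inference then leads society to the efficient amount of extrapolation.

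We have not determined efficiency on general unbalanced graphs or for other signal distributions. The exact order of the bounded shortfall in homogeneous networks is also open. Our bounds place it between $K^2$ and $\Delta K^3\ln d$.

## Appendix: Proofs

A vector is *parallel* to an affine set if it is the difference of two points of that set. The *residual* of a point from the set is the point minus its projection onto the set.

### A.1 Proof of Proposition 1

Given $\omega$, the vector $\lambda$ of earlier log-signals is Gaussian with mean $\pm(2/\sigma^2)\mathbf 1$ and covariance $(4/\sigma^2)I$. By induction, $i$'s observations are equivalent to $P\lambda$, where $P$ projects onto the span of her neighbors' vectors. The log-likelihood ratio of $P\lambda$ is $\langle P\mathbf 1,\lambda\rangle$. Hence $w_i=e_i+P\mathbf 1$.

It follows that $|w_i|^2=\langle w_i,\mathbf 1\rangle$, and this number is $r_i$. For $j\in N(i)$ we have $\langle w_j,w_i\rangle=\langle w_j,\mathbf 1\rangle=r_j$, which gives (1). The vectors form a unit triangular system, so they are independent. ∎

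### A.2 Proof of Proposition 2

We prove the following stronger statement for $t\ge2$.

> $(*)$ The difference of two vectors from generation $t$, or of two from generation $t-1$, is orthogonal to $\mathbf 1$, $\bar w_t$ and $\bar w_{t-1}$.

Under the first condition of Definition 2, an automorphism $\phi$ permutes signal coordinates and sends $w_{t,k}$ to $w_{t,\phi(k)}$. It fixes $\mathbf 1$ and the averages. Transitivity gives $(*)$.

Under the second condition, let $A$ be the biadjacency matrix with rows indexed by the newer generation, and let $J$ be the all-ones matrix. Then $AJ=JA=dJ$, and $AA^\top$ and $A^\top A$ lie in $\operatorname{span}(I,J)$. We claim that the Gram matrix of two consecutive generations has diagonal blocks in $\operatorname{span}(I,J)$ and new-by-old block in $\operatorname{span}(A,J)$.

This holds for generations 1 and 2. Suppose it holds for $t-2$ and $t-1$. Then all members of generation $t$ face the same projection problem, and it is invariant under permutations of their $d$ neighbors. So
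$$w_{t,k}=e_{t,k}+\beta\sum_{j\sim k}w_{t-1,j}-b\,w_{t-2,k}$$
with common $\beta$ and $b$. The identities for $A$ give the claim for $t-1$ and $t$. Constant diagonals and constant row and column sums of the blocks give $(*)$. ∎

### A.3 Proof of Proposition 3

For $j\sim k$, put $y_j=w_{t-1,j}-w_{t-2,k}$. Agent $(t-1,j)$ observes $(t-2,k)$. So Proposition 1 gives $y_j\perp w_{t-2,k}$ and $\langle y_j,\mathbf 1\rangle=|y_j|^2=g_{t-1}$.

The vector $y=p_k-w_{t-2,k}$ is the shortest affine combination of the $y_j$. Hence $\langle y_j,y\rangle=|y|^2$ for every $j$, and $y\neq0$ by linear independence. The projection of $\mathbf 1$ onto the span of the $y_j$ is therefore $(g_{t-1}/|y|^2)\,y$, and
$$w_{t,k}=w_{t-2,k}+\frac{g_{t-1}}{|y|^2}\,y+e_{t,k}.$$
Set $1+b_t=g_{t-1}/|y|^2$. Summing coordinates gives $g_t=1+b_tg_{t-1}$, so $b_t$ does not depend on $k$. Since $d\ge2$, there are two distinct $y_j$ of equal length, and their midpoint is strictly shorter. Thus $|y|^2<g_{t-1}$ and $b_t>0$. ∎

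### A.4 Proof of Theorem 1

For $t\ge2$, let $\mathcal A_t$ be the affine hull of the vectors of generations $t-1$ and $t$. Let $W_t$ be its point closest to $\mathbf 1_t$. Put
$$L_t=|\mathbf 1_t-W_t|^2,\qquad E_t=|W_t-w_{t,k}|^2 .$$
By Pythagoras,
$$Kt-R_t=L_t+E_t, \tag{4}$$
so $E_t$ does not depend on $k$.

Let $\Gamma_t$ be the Gram matrix of the $2K-1$ differences between one incumbent's vector and the others, and let $D_t=\det\Gamma_t$. A unimodular change of basis shows that $D_t$ is also the Gram determinant of the differences along any spanning tree on the incumbents. We have
$$1\le D_t\le g_t^{2K-1}. \tag{5}$$
For the upper bound, use a spanning tree of $H$. Each of its edges has squared length $g_t$ by (1), so Hadamard's inequality applies. For the lower bound, list the incumbents in order of arrival. Each is at distance at least one from the affine hull of the earlier ones, because of her own signal.

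Now fix $t\ge3$ and write $b=b_t$, $h=h_t$. Let $\mathcal B$ be the affine hull of generation $t-1$. Let $\xi_k$ and $\eta_k$ be the residuals from $\mathcal B$ of $w_{t-2,k}$ and $w_{t,k}$, respectively. Since $p_k\in\mathcal B$, (2) gives
$$\eta_k=-b\,\xi_k+e_{t,k}.$$
Let $\Sigma$ be the Gram matrix of the $\xi_k$, which is positive definite. The $\eta_k$ have Gram matrix $\Sigma'=I+b^2\Sigma$. Define
$$q=\frac1{1+b^2h},\qquad X_t=\frac{I-(\Sigma')^{-1}}{1-q}=\Bigl(b^2+\frac1h\Bigr)\Sigma(\Sigma')^{-1},\qquad \delta_t=-\ln\det X_t .$$
The matrix $X_t$ is symmetric and positive definite. Factoring the Gram determinant of generation $t-1$'s differences out of both $D_t$ and $D_{t-1}$ gives
$$\ln\frac{D_t}{D_{t-1}}=\ln\frac{\det\Sigma'}{\det\Sigma}=K\ln\Bigl(b^2+\frac1h\Bigr)+\delta_t. \tag{6}$$
Finally, define two families of vectors parallel to $\mathcal A_t$:
$$u_k=\sum_l\bigl((\Sigma')^{-1}\bigr)_{kl}\,\eta_l,\qquad v_k=q\,(w_{t,k}-p_k).$$

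**Lemma A.1.** *Every eigenvalue $x$ of $X_t$ satisfies $0\le x-1-\ln x\le\delta_t$. Moreover, $\sum_k|u_k-v_k|^2\le(1-q)\delta_t$.*

*Proof.* We have $|u_k|^2=((\Sigma')^{-1})_{kk}$, and (2) and (3) give $|v_k|^2=q$. The vector $w_{t,k}-p_k-\eta_k$ is parallel to $\mathcal B$, so $\langle u_k,v_k\rangle=q\langle u_k,\eta_k\rangle=q$. Therefore
$$\sum_k|u_k-v_k|^2=\operatorname{tr}(\Sigma')^{-1}-Kq=(1-q)(K-\operatorname{tr}X_t).$$
In particular, $\operatorname{tr}X_t\le K$. Writing $x_1,\dots,x_K$ for the eigenvalues of $X_t$,
$$\delta_t=(K-\operatorname{tr}X_t)+\sum_n(x_n-1-\ln x_n).$$
Every term is nonnegative, so each is at most $\delta_t$. ∎

**Lemma A.2.** *Let $\alpha_k$ be the coefficient of $w_{t,k}$ in the affine combination $W_t$. Then*
$$\sum_k(1-\alpha_k)^2\le(1-q)\,\delta_tE_t,\qquad L_t-L_{t-1}\le\exp(1+\delta_t)\,\delta_tE_t .$$

*Proof.* Up to a vector parallel to $\mathcal B$, the difference $W_t-w_{t,k}$ equals $\sum_l\alpha_l\eta_l-\eta_k$. Hence $\langle u_k,W_t-w_{t,k}\rangle=\alpha_k-1$. On the other hand,
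$$\langle v_k,W_t-w_{t,k}\rangle=\langle v_k,\mathbf 1_t-w_{t,k}\rangle=0.$$
The first equality holds because $v_k$ is parallel to $\mathcal A_t$. The second follows from (1), because $v_k$ is a combination of $w_{t,k}$ and vectors that this agent observes. Subtracting gives $(1-\alpha_k)^2\le|u_k-v_k|^2E_t$, and Lemma A.1 yields the first claim.

Let $\nu$ be the residual of $\mathbf 1_{t-1}$ from $\mathcal B$. For $\theta\in\mathbb R^K$ put $f(\theta)=|\nu+b\sum_k\theta_k\xi_k|^2$, and let $\iota\in\mathbb R^K$ be the all-ones vector. Since $b\ne0$,
$$L_{t-1}=\min_\theta f(\theta),\qquad L_t=\min_\theta\bigl\{f(\theta)+|\iota-\theta|^2\bigr\}.$$
The second minimum is attained at $\alpha$, so $\nabla f(\alpha)=2(\iota-\alpha)$. The function $f$ is quadratic with Hessian $2b^2\Sigma$. Hence
$$L_t-L_{t-1}=(\iota-\alpha)^\top\bigl(I+(b^2\Sigma)^{-1}\bigr)(\iota-\alpha)=\frac{(\iota-\alpha)^\top X_t^{-1}(\iota-\alpha)}{1-q}.$$
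By Lemma A.1, the eigenvalues of $X_t^{-1}$ are at most $\exp(1+\delta_t)$. The second claim now follows from the first. ∎

**Lemma A.3.** *We have $\sum_{t\ge3}\delta_t\le3K\ln d$, and $g_t\le d^{3K}$ for all $t\ge2$.*

*Proof.* Define the potential
$$\Phi_t=\ln D_t-2K\ln g_t-\frac K{g_t}.$$
Write $g=g_{t-1}$ and $G=g_t$. Both exceed one. By (3), $b^2+1/h=M/g^2$, where $M=G^2-G+g$. Using $\ln x\ge1-1/x$,
$$\ln\frac M{G^2}\ \ge\ \frac{g-G}{M}\ =\ \frac1G-\frac1g+\frac{(g-G)^2(G-1)}{gGM}\ \ge\ \frac1G-\frac1g .$$
Combining this with (6),
$$\Phi_t-\Phi_{t-1}=\delta_t+K\Bigl(\ln\frac M{G^2}-\frac1G+\frac1g\Bigr)\ \ge\ \delta_t\ \ge\ 0 .$$
By (5), $\Phi_t\le-\ln g_t\le0$ and $\Phi_2\ge-2K\ln d-K/d\ge-3K\ln d$. Both claims follow. ∎

**Balanced networks.** By (1), any two incumbents' vectors are within distance $\Delta\sqrt{g_t}$. So Lemma A.3 shows that $\Gamma_t$ is bounded uniformly in $t$. Since $\det\Gamma_t\ge1$, so is $\Gamma_t^{-1}$.

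Take $w_{t,k}$ as the base point of $\Gamma_t$. Then $E_t=\zeta^\top\Gamma_t^{-1}\zeta$, where for each other incumbent $i$,
$$\zeta_i=\langle w_i-w_{t,k},\,\mathbf 1_t-w_{t,k}\rangle=\tfrac12\bigl(|w_i-w_{t,k}|^2+r_i-R_t\bigr).$$
These numbers are bounded, so $E_t$ is bounded. Lemmas A.2 and A.3 then show that $L_t$ is bounded. By (4), $Kt-R_t$ is bounded.

**The explicit bound.** Suppose the network is homogeneous, and put $z=\bar w_t-\bar w_{t-1}$. By $(*)$, $W_t=\bar w_t+\theta z$ for a scalar $\theta$. Hence $\alpha_k=(1+\theta)/K$, and
$$E_t=|w_{t,k}-\bar w_t|^2+\theta\,\langle z,\mathbf 1_t-\bar w_t\rangle .$$
The first term is at most $\Delta^2g_t$. For $j\sim k$, (1) gives
$$\bigl|\langle w_{t,k}-w_{t-1,j},\,\mathbf 1_t-\bar w_t\rangle\bigr|=\bigl|\langle w_{t,k}-w_{t-1,j},\,w_{t,k}-\bar w_t\rangle\bigr|\le\Delta g_t .$$
Averaging over edges gives $|\langle z,\mathbf 1_t-\bar w_t\rangle|\le\Delta g_t$. Lemma A.2 gives $|\theta|\le K+\sqrt{K\delta_tE_t}$. Since $\Delta\le2K$, it follows that whenever $g_t\le K$,
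$$E_t\le3\Delta K^2+\Delta K\sqrt{K\delta_tE_t}. \tag{7}$$

Let $E^*=6\Delta K^2$ and $\Theta_t=L_t+\max(E_t,E^*)$, so that $\Theta_t\ge Kt-R_t$. We claim that $\Theta_t-\Theta_{t-1}\le7.4\,E^*\delta_t$ for $t\ge3$. There are three cases.

- Suppose $E_t>E^*$. Then $\Theta_t=Kt-R_t$, so the increment is at most $K-g_t$. If this is positive, (7) gives $\delta_t\ge E_t/(4\Delta^2K^3)\ge3/(2\Delta K)$. Hence $K\le E^*\delta_t$.
- Suppose $E_t\le E^*$ and $\delta_t\le1$. The increment is at most $L_t-L_{t-1}$, and Lemma A.2 applies with $\exp(2)<7.4$.
- Suppose $E_t\le E^*$ and $\delta_t>1$. Then $\Theta_t\le Kt-R_t+E^*$, so the increment is at most $K+E^*\le2E^*\delta_t$.

Finally, $\Theta_2\le2K+E^*\le7\Delta K^2$. By Lemma A.3, for $t\ge2$,
$$Kt-R_t\le7\Delta K^2+133.2\,\Delta K^3\ln d\le140\,\Delta K^3\ln d,$$
where we used $K\ln d\ge2\ln2$. The case $t=1$ is immediate. ∎

### A.5 Proof of Theorem 2

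**Parts (a) and (b).** For $3\le\tau\le t$, let $\gamma_\tau(t)$ be the total weight of $w_{t,k}$ on the signals of generation $\tau$. Induction using (2) shows that it does not depend on $k$, and that
$$\gamma_\tau(t)=1+b_{\tau+1}+b_{\tau+1}b_{\tau+2}+\dots+b_{\tau+1}\cdots b_t. \tag{8}$$
Cauchy–Schwarz within each generation gives
$$\sum_{\tau=3}^t\frac{(K-\gamma_\tau(t))^2}{K}\le|\mathbf 1_t-w_{t,k}|^2=Kt-R_t. \tag{9}$$
The right side is bounded. So $\gamma_\tau(t)$ increases to a finite limit $\gamma_\tau$, and $\sum_\tau(K-\gamma_\tau)^2<\infty$. Since $\gamma_{\tau-1}=1+b_\tau\gamma_\tau$, we obtain $b_\tau\to1-1/K$. Then (3) gives $g_t\to K$.

For each fixed $n\ge1$, (8) now gives $K-\gamma_{t-n+1}(t)\to K(1-1/K)^n$. By (9),
$$\liminf_t\,(Kt-R_t)\ge K\sum_{n\ge1}(1-1/K)^{2n}=\frac{K(K-1)^2}{2K-1}.$$

**Part (c).** Index the incumbents at date $t$ by their sites, and write $w_x$ for their vectors. Let $C_t$ be the Gram matrix of these vectors after subtracting their average, and let $Q_t=C_t^+$. The bounds on $\Gamma_t$ and $\Gamma_t^{-1}$ show that $C_t$ is bounded and uniformly positive definite on zero-sum vectors.

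Put $U_x=\sum_y(Q_t)_{xy}w_y$. This is the unique vector parallel to $\mathcal A_t$ such that $\langle U_x,\sum_y\theta_yw_y\rangle=\theta_x$ whenever $\sum_y\theta_y=0$. We show that it is asymptotically a combination of $w_x$ and the vectors at adjacent sites.

If generation $t$ occupies site $k$, then $U_k=u_k$. Lemmas A.1 and A.3 give $|U_k-v_k|\to0$.

If generation $t-1$ occupies site $k$, use the notation of Section A.4 at date $t+1$. Then $U_k=\sum_l(\Sigma^{-1})_{kl}\xi_l$, and the computation in Lemma A.1 gives
$$\Bigl|U_k-\frac{w_{t-1,k}-p_k}{h}\Bigr|^2=(\Sigma^{-1})_{kk}-\frac1h=\Bigl(b^2+\frac1h\Bigr)\bigl((X_{t+1}^{-1})_{kk}-1\bigr).$$
This tends to zero, because $X_t\to I$ by Lemmas A.1 and A.3, while $b_t$ and $h_t$ have positive limits by (a).

Uniform positive definiteness turns these approximations of vectors into approximations of their coefficients. Hence $(Q_t)_{xy}\to0$ for distinct nonadjacent sites. The coefficient of $v_k$ on $w_{t-1,j}$ is $-q\beta^t_{kj}/(1+b_t)$, and $q/(1+b_t)\to1/K$ by (a). So also
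$$\beta^t_{kj}+K(Q_t)_{kj}\to0. \tag{10}$$

Every limit point $C$ of $(C_t)$ therefore has three properties:

- It annihilates constants and is positive definite on zero-sum vectors.
- Its pseudoinverse $Q$ is a linear combination of the matrices $\chi_{xy}\chi_{xy}^\top$ over edges of $H$.
- On every edge, $\chi_{xy}^\top C\chi_{xy}=\lim g_t=K$.

At most one matrix has these properties. If $C'$ is another, with pseudoinverse $Q'$, the last two properties give $\operatorname{tr}\bigl((Q-Q')(C-C')\bigr)=0$. On zero-sum vectors, $Q'C$ is diagonalizable with positive eigenvalues $\mu_n$. The trace equals $\sum_n(2-\mu_n-1/\mu_n)$, so every $\mu_n=1$ and $C=C'$.

Thus $C_t\to C$. The three properties say exactly that $\Lambda=KQ$ is the Laplacian of admissible weights giving every edge effective resistance one. This proves existence and uniqueness, and (10) gives convergence of the weights. The conditional covariance matrix in the statement is $(4/\sigma^2)C_t$, which converges to $(4K/\sigma^2)\Lambda^+$. ∎

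### A.6 Proof of Theorem 3

Transitivity gives a common accuracy $R_t$, property $(*)$, and a common value $V_t=|w_{t,k}-\bar w_t|^2=R_t-|\bar w_t|^2$. Everyone observes the previous generation, so $\langle w_{t,k},w_{t-1,j}\rangle=R_{t-1}$ for all $j,k$, and $R_t\ge t$. Hence, for $t\ge2$,
$$Z_t:=|\bar w_t-\bar w_{t-1}|^2=g_t-V_t-V_{t-1}. \tag{11}$$
The coordinates of generation $t$ show that $Z_t\ge1/K$. In particular, $V_t$ and $V_{t-1}$ are at most $g_t$.

*Step 1: the gains are bounded.* Let $Y_t$ be the projection of $\mathbf 1$ onto the linear span of generations $t-1$ and $t$. Put
$$F_t=|Y_t|^2-R_t=|Y_t-w_{t,k}|^2.$$
The next span is contained in the sum of this one and the $K$ new signal directions. So $F_{t+1}\le F_t+K-g_{t+1}$. Proposition 1 also gives $g_{t+1}\le F_t+1$.

By symmetry, $Y_t=\theta\bar w_t+\theta'\bar w_{t-1}$ for some scalars. Then $F_t=\langle Y_t,\mathbf 1-w_{t,k}\rangle=\theta V_t$. The generation-$t$ coordinates of $Y_t-w_{t,k}$ sum to $\theta-1$, so $(\theta-1)^2\le KF_t$. Therefore
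$$F_t\le g_t\bigl(1+\sqrt{KF_t}\bigr).$$
When $g_t\le K$, this bounds $F_t$ by a constant. Otherwise $F_t\le F_{t-1}$. So $F_t$ is bounded, and hence so are $g_t$, $V_t$ and $Z_t$.

*Step 2: one generation.* Fix $t\ge2$. Let $\pi_k$ be the projection of $\mathbf 1$ onto the span of $\{w_{t-1,j}:j\in S_k\}$, and write $|\pi_k|^2=R_{t-1}+\kappa$. By symmetry, $\kappa$ does not depend on $k$. If $\hat w$ is the average of these $m$ vectors, then
$$\kappa\ \ge\ 2\langle\hat w,\mathbf 1\rangle-|\hat w|^2-R_{t-1}\ =\ \frac1m\sum_{j\in S_k}|w_{t-1,j}-\hat w|^2\ \ge\ 1-\frac1m. \tag{12}$$
The last inequality counts only these agents' own signal coordinates.

Differences within generation $t$ are orthogonal to $\mathbf 1$, to $\bar w_t$ and to generation $t-1$. So agent $(t+1,k)$ uses generation $t$ only through $\bar w_t$. The vector $\bar w_t-\pi_k$ is orthogonal to $w_{t-1,j}$ for $j\in S_k$. It has coordinate sum $g_t-\kappa$ and squared length $g_t-\kappa-V_t>0$. Thus $\kappa\le g_t$, and
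$$w_{t+1,k}=\bar w_t+b(\bar w_t-\pi_k)+e_{t+1,k},\qquad b=\frac{V_t}{g_t-\kappa-V_t}\ge0 .$$
Taking the coordinate sum and the squared length of $w_{t+1,k}-\bar w_t$ gives
$$g_{t+1}=1+b(g_t-\kappa),\qquad V_{t+1}+Z_{t+1}=1+bV_t. \tag{13}$$

By symmetry, the average of the $\pi_k$ is a multiple of $\bar w_{t-1}$. Summing coordinates shows that the multiple is $1+\kappa/R_{t-1}$. Hence
$$Z_{t+1}=b^2\tilde Z_t+\frac1K,\qquad \tilde Z_t=\Bigl|\bar w_t-\Bigl(1+\frac{\kappa}{R_{t-1}}\Bigr)\bar w_{t-1}\Bigr|^2\ge\frac1K. \tag{14}$$
Since $\langle\bar w_t-\bar w_{t-1},\bar w_{t-1}\rangle=V_{t-1}$, we have $\tilde Z_t\ge Z_t-2\kappa V_{t-1}/R_{t-1}$. By Step 1, $1/\tilde Z_t\le1/Z_t+O(1/t)$.

*Step 3: a telescoping inequality.* Define the bounded, nonnegative sequence
$$n_t=V_t+(m-1)\Bigl(g_t-1+\frac1m\Bigr),$$
and let $c_m=2-1/m$. By (12) and (13), $n_{t+1}+Z_{t+1}\le bn_t+c_m$. By (14) and Cauchy–Schwarz,
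$$\frac{(n_{t+1}+Z_{t+1})^2}{Z_{t+1}}\le\frac{(bn_t+c_m)^2}{b^2\tilde Z_t+1/K}\le\frac{n_t^2}{\tilde Z_t}+Kc_m^2 .$$
Therefore
$$2n_{t+1}+Z_{t+1}\le Kc_m^2+\frac{n_t^2}{Z_t}-\frac{n_{t+1}^2}{Z_{t+1}}+O(1/t).$$
By (11), $2n_t+Z_t=(2m-1)g_t+V_t-V_{t-1}-2(m-1)^2/m$. Summing over generations up to $T$ gives
$$(2m-1)R_T\le\Bigl(Kc_m^2+\frac{2(m-1)^2}{m}\Bigr)T+O(\ln T).$$
This is the stated bound. The bound is less than $K$ exactly when $K>2m/(2m-1)$, which holds because $K\ge m\ge2$. ∎

### A.7 Proof of Proposition 4

By symmetry, members of a generation are equally accurate. The proof of Proposition 3 used only this fact and that degrees are at least two. So (2), (3) and (8) hold, with $p_k=\bar w_{t-1}$. Inequality (9) also holds, with $K$ replaced in each summand by that generation's size and $Kt$ replaced by the number of agents so far.

Suppose $r_i/i\to1$. Then for each $\varepsilon>0$, the weight $\gamma_\tau(T)$ is within $\varepsilon$ of the size of generation $\tau$ for all but $o(T)$ generations $\tau\le T$. Fix $\rho$ with $1<\rho<(K_1-1)/K_0$. Since $\gamma_{\tau-1}(T)=1+b_\tau\gamma_\tau(T)$, we have $b_\tau\ge\rho$ for all but $o(T)$ generations on the smaller side.

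On that side, (2) gives
$$V_\tau=b_\tau^2V_{\tau-2}+1-1/K_0\ge\tfrac12 .$$
So for each fixed $n$, we have $V_\tau\ge\rho^{2n}/2$ for all but $o(T)$ of these generations. All vectors of generation $\tau$ lie at squared distance $g_\tau$ from any one vector of generation $\tau-1$, so $g_\tau\ge V_\tau$. Summing gives $R_T/T\to\infty$. This contradicts $R_T\le K_1T$. ∎
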